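\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{\LARGE \bf Long Horizons Generically Stabilize Competitive Linear MPC\\ Exactly When It Is Bilevel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive control (MPC) with positive definite costs stabilizes a stabilizable linear system once the horizon is long enough. This paper determines which interconnections of competing MPC controllers keep this property. An interconnection is a partial order that records who anticipates whom, and the controllers repeatedly apply the first move of a finite-horizon open-loop equilibrium. For unconstrained linear dynamics and positive definite quadratic costs, we prove that long horizons give stability for almost every choice of dynamics and costs if and only if the interconnection is bilevel, meaning one leader above coequal followers. Every other interconnection has an open set of examples in which the plant is stable and the closed loop is unstable at every horizon. The positive result extends to polyhedral constraints with the origin in their interior, where the leader selects among follower equilibria. Under a generic rank and solvability condition, long-horizon bilevel MPC with no stabilizing constraint is recursively feasible and exponentially stabilizing on any prescribed sublevel set of the leader's infinite-horizon value, and its cost is asymptotically at most that value. Lastly, any unconstrained hierarchy with a single top controller generically regains long-horizon stability if its intermediate controllers carry multipliers between time steps and the top controller penalizes these multipliers.
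\end{abstract}

\section{Introduction}

Competitive model predictive control (MPC) describes several controllers that act on one system, each with its own objective. Such schemes differ in who anticipates whom. In noncooperative MPC no controller anticipates another, and the planned inputs form a Nash equilibrium \cite{venkat,rawlings}. In bilevel MPC (BiMPC) a leader plans knowing how its followers will respond \cite{mintz}. Deeper chains arise when, for instance, a grid operator sets prices for an aggregator that sets prices for homes. For a single controller, a basic theorem says that stability needs no special design: Under standard assumptions, a long horizon gives recursive feasibility, stability, and nearly optimal cost \cite{primbs,grimm,grune,boccia}. We ask which competitive schemes obey the same theorem.

Noncooperative MPC does not. It can be unstable \cite{venkat,rawlings}, and recent work shows that extending the horizon can fail, gives spectral conditions under which it succeeds \cite{salizzoni}, or enforces stability with a filter \cite{tatarenko}. For BiMPC, Mintz, Cabrera, Pedrasa, and Aswani \cite{mintz} gave unstable examples with horizon one and obtained stability by adding a Lyapunov constraint. Their guarantee covers an ellipsoid on which a fixed linear law and the follower's unconstrained response satisfy all constraints. Moriyasu, Amo Alonso, and Pavone \cite{moriyasu} treat a leader that sends references to a tracking MPC. There stability is enforced through the follower's Lyapunov decrease, or is inherited from centralized MPC because the leader can reproduce every feasible input sequence. Neither approach says what a long horizon does when the leader has limited influence. One obstacle is that Stackelberg plans are time inconsistent \cite{simaan,kydland}. Another is that a change of horizon alters the followers' entire response.

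This paper answers the question for open-loop equilibria with linear dynamics and quadratic costs. Without constraints and with positive definite weights, long horizons stabilize almost every instance of a bilevel interconnection, even if the leader has one scalar input and faces many followers. Every other interconnection has an open set of instances that are unstable at all horizons (Theorem~\ref{thm:class}). The bilevel half follows from a stability and performance theorem for constrained BiMPC, which holds under either of two conditions, one of them generic (Theorem~\ref{thm:bimpc}). To our knowledge both results are new, as is the failure of three-level MPC. In our three-level example every plan reaches the origin in two steps while the true state doubles at each step. Decaying forecasts with a growing state were observed in \cite{yildirim} for controllers that misjudge each other's objectives, whereas ours know all objectives and compute the same plan.

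We begin with the formulation and two examples. We then prove the theorem for BiMPC by combining a relaxed dynamic programming estimate \cite{grimm,grune,boccia} with the trajectory patching of behavioral systems theory \cite{willems}, applied to the followers' optimality conditions. The classification comes next. Finally, we use the multiplier states of recursive contracts \cite{marcet} to restore generic long-horizon stability in unconstrained hierarchies with a single top controller (Theorem~\ref{thm:memory}).

\section{Formulation of Competitive Linear MPC}
\label{sec:form}

Consider the system $\xi_+=A\xi+B\nu$ with $\xi\in\R^p$ and $\nu=(\nu^0,\ldots,\nu^m)\in\R^q$, where $m\geq1$. Controller $i$ chooses $\nu^i\in\R^{q_i}$ with $q_i\geq1$, and $B=[B_0\ \cdots\ B_m]$. Write $\zeta=(\xi,\nu)$, $\langle N\rangle=\{0,\ldots,N-1\}$, $\bnu=(\nu_0,\ldots,\nu_{N-1})$, and $\|v\|_L^2=v^\T Lv$. All controllers use the horizon $N$, and controller $i$ has the cost
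\begin{equation}
J_i=\|\xi_N\|_{P_i}^2+\textstyle\sum_{n=0}^{N-1}\|\zeta_n\|_{L_i}^2
\end{equation}
with positive semidefinite weights $L_i,P_i$. We call $A$, $B$, and the weights the \emph{data}. ``Almost every'' refers to Lebesgue measure, with no sparsity pattern imposed on the weights. Transposes of complex matrices are taken without conjugation.

\subsection{Interconnections}

An \emph{interconnection} is a strict partial order $\succ$ on $\{0,\ldots,m\}$, where $i\succ j$ means that $i$ anticipates the response of $j$. Let $D(i)=\{j:i\succ j\}$, and call a set $S$ \emph{closed} if $D(i)\subseteq S$ for all $i\in S$. The interconnection is \emph{bilevel} if one controller is above all the others and there are no further relations. We then label this leader $0$ and call the others followers.

For general interconnections we impose no constraints, and we use the equilibrium concept of mathematical program networks \cite{laine}. Fix $\xi_0$. Recursively, $\bnu$ is \emph{rational for $i$} if it minimizes $J_i$ over the input sequences that coincide with $\bnu$ outside $D(i)\cup\{i\}$ and are rational for every $j\in D(i)$. An \emph{equilibrium} is a sequence that is rational for every controller. The empty order gives open-loop Nash equilibria, and a total order gives multilevel Stackelberg equilibria.

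The game is \emph{well posed} at horizon $N$ if, for each closed $S$, each $\xi_0$, and each choice of the inputs outside $S$, exactly one choice of the inputs in $S$ is rational for all members of $S$. The equilibrium is then unique and linear in $\xi_0$. Applying its first move at every time step gives a closed loop
\begin{equation}
\xi_+=F_N\xi.
\end{equation}

\subsection{Bilevel MPC with Constraints}

In the bilevel case we also allow constraints. Controller $i$ must respect $\zeta_n\in\mathcal Z_i$ for $n\in\langle N\rangle$ and $\xi_N\in\mathcal X_i$. These sets are closed polyhedra, possibly unbounded, with the origin in their interior. A \emph{plan of length $N$} is a trajectory that satisfies all constraints, and in which no follower can lower its cost by changing only its own inputs subject to its own constraints. BiMPC solves
\begin{equation}
\label{eq:bimpc}
V_N(\xi_0)=\min\{J_0:\text{plans of length $N$ from $\xi_0$}\}
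\end{equation}
to global optimality and applies $\nu_0$. Thus the leader selects among follower equilibria if there are several. We set $V_N(\xi_0)=\infty$ if there is no plan. For $m=1$ and block diagonal weights, (\ref{eq:bimpc}) is the controller of \cite{mintz} with its Lyapunov constraint removed.

Plans of infinite length are square-summable trajectories defined in the same way, without terminal costs or terminal constraints. The infimum $V_\infty(\xi_0)$ of $J_0$ over them is the value of a leader that commits once to its whole input sequence. We write $\ell(\zeta)=\|\zeta\|_{L_0}^2$ for the leader's stage cost.

\section{Interconnection Examples}
\label{sec:ex}

Two scalar examples will account for every interconnection that is not bilevel.

\subsection{Two Coequal Controllers}

The first is a noncooperative instability of a familiar kind \cite{venkat,rawlings}. Let $x_+=u+v$, where $u$ and $v$ are chosen by controllers that do not anticipate each other. They have no terminal costs, and their stage costs are
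\begin{equation}
\label{eq:ex1}
(u-\tfrac35x)^2\qquad\text{and}\qquad(v-\tfrac35x)^2.
\end{equation}
Each can make its cost zero whatever the other does. So the equilibrium has $u_n=v_n=\frac35x_n$, and the closed loop is $x_+=\frac65x$ for every $N$.

\subsection{Three Levels}

Now let $x_+=w$, where a top, a middle, and a bottom controller choose $u$, $v$, and $w$. Each has the terminal cost $x_N^2$, and their positive definite stage costs are
\begin{equation}
\label{eq:ex2}
\begin{aligned}
\text{top: }&\ (u-12v)^2+v^2+w^2+x^2\\
\text{middle: }&\ (x-v)^2+v^2+u^2+(w-u)^2\\
\text{bottom: }&\ (w-2u)^2+(x-2v)^2+u^2+v^2.
\end{aligned}
\end{equation}
Put $v_N=0$. The bottom cost depends on $w_n$ through $(w_n-2u_n)^2+(w_n-2v_{n+1})^2$, and so $w_n=u_n+v_{n+1}$. Then $x_n-v_n=u_{n-1}$ for $n\geq1$. Up to terms independent of $v$, the middle cost is therefore $(x_0-v_0)^2+v_0^2+2\sum_{n\geq1}v_n^2$. This gives $v_0=x_0/2$ and $v_n=0$ for $n\geq1$. Up to a constant, the top cost becomes $(u_0-6x_0)^2+2u_0^2+3\sum_{n\geq1}u_n^2$. Hence $u_0=2x_0$, and the planned states are
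\begin{equation}
x_0,\ 2x_0,\ 0,\ 0,\ldots
\end{equation}
The closed loop is $x_+=2x$ for every $N$. If either $u$ or $v$ is fixed at zero, the remaining bilevel scheme gives $x_+=0$.

The middle controller plans $v_1=0$, but one step later it chooses a nonzero input. So the top controller cannot continue its previous plan. This never happens to the leader of a bilevel scheme, because the tail of a follower's best response is again a best response.

\section{Sufficient Conditions for Stability of BiMPC}

The tail of a plan is one step too short for (\ref{eq:bimpc}). Our main task is to show that the leader can change the length of a long plan at little cost.

\subsection{Optimality Conditions of the Followers}

Follower $i$ needs multipliers only for states that it can move and that matter to it. Let $\mathcal R_i$ be the reachable subspace of $(A,B_i)$. Let $\mathcal N_i$ be the largest $A$-invariant subspace whose elements $v$ satisfy $L_i(v,0)=0$, $P_iv=0$, $\mathcal Z_i+(v,0)=\mathcal Z_i$, and $\mathcal X_i+v=\mathcal X_i$. Take the rows of $C_i$ to be an orthonormal basis of the orthogonal complement of $\mathcal R_i\cap\mathcal N_i$ in $\mathcal R_i$, and define
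\begin{equation}
\hat A_i=C_iAC_i^\T,\qquad \hat B_i=C_iB_i,\qquad G_i\zeta=(C_i\xi,\nu^i),\qquad X_i(\lambda)=[\hat A_i-\lambda\I\ \ \hat B_i].
\end{equation}
We have $C_iAv=\hat A_iC_iv$ on $\mathcal R_i$. So $(\hat A_i,\hat B_i)$ is controllable, and $X_i(\lambda)$ has full row rank for every $\lambda\in\mathbb C$.

A deviation $\Delta\nu^i$ moves the state by $\Delta\xi_n\in\mathcal R_i$. The vector $y_n=C_i\Delta\xi_n$ obeys $y_{n+1}=\hat A_iy_n+\hat B_i\Delta\nu_n^i$ with $y_0=0$, and replacing $\Delta\xi_n$ by $C_i^\T y_n$ changes neither the follower's cost nor its constraints. The follower thus solves a convex quadratic program in $(y,\Delta\nu^i)$. By the KKT conditions, a trajectory that satisfies all constraints is a plan if and only if each follower has multipliers with
\begin{align}
G_i(L_i\zeta_n+a_n^i)+[\hat A_i\ \ \hat B_i]^\T\mu_{n+1}^i-(\mu_n^i,0)&=0\quad\text{for }n\in\langle N\rangle,\label{eq:kkt}\\
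C_i(P_i\xi_N+a_N^i)-\mu_N^i&=0.\label{eq:term}
\end{align}
Here $a_n^i$ lies in the normal cone of $\mathcal Z_i$ at $\zeta_n$, and $a_N^i$ lies in that of $\mathcal X_i$ at $\xi_N$. Enumerating active sets shows that the plans form a finite union of polyhedra. So when $L_0$ is positive definite, the minimum in (\ref{eq:bimpc}) is attained whenever it is finite.

An infinite plan satisfies (\ref{eq:kkt}) on each finite interval $\langle N\rangle$, because it is optimal against deviations that are supported there and have $y_N=0$. Conversely, a finitely supported solution of the dynamics and (\ref{eq:kkt}) that meets the constraints is a plan of every length beyond its support. This includes infinite length, since each follower is then minimizing every sufficiently long partial sum of its stage costs.

Let $z_n=(\zeta_n,\mu_n^1,\ldots,\mu_n^m)$. At a time when all $a_n^i$ vanish, the dynamics and (\ref{eq:kkt}) read $H_0z_n+H_1z_{n+1}=0$, where
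\begin{equation}
H(\lambda)=H_0+\lambda H_1=
\begin{bmatrix}
[A-\lambda\I\ \ B]&0&\cdots&0\\
G_1L_1&\lambda X_1(1/\lambda)^\T&&\\
\vdots&&\ddots&\\
G_mL_m&&&\lambda X_m(1/\lambda)^\T
\end{bmatrix}.
\end{equation}
We call $H(\lambda)$ the \emph{symbol} of these equations. Its multiplier columns have full column rank for all $\lambda\neq0$. We use one of the following conditions.
\begin{itemize}
\item[(C1)] There is one follower, $L_1$ is positive definite, $(A,B)$ is stabilizable, and the leader's constraints restrict only its own input.
\item[(C2)] $H(\lambda)$ has full row rank for all complex $\lambda\neq0$. Also, for infinitely many $N$, the problem with all constraints removed has a plan from every initial state.
\end{itemize}
The second part of (C2) is automatic for one follower, because a nonnegative quadratic function attains its minimum.

\subsection{Changing the Length of a Plan}

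A real polynomial matrix with full row (column) rank for all $\lambda\neq0$ has a right (left) inverse that is a real polynomial in $\lambda$ and $1/\lambda$. Indeed, the greatest common divisor of its maximal minors is a power of $\lambda$, so B\'ezout's identity and Cramer's rule apply. Fix such a left inverse for the multiplier columns of $H$. Under (C2), also fix such a right inverse $\sum_kR_k\lambda^k$ of $H$. Let the integer $\tau\geq1$ exceed the absolute value of every exponent in these inverses.

\begin{proposition}
\label{prop:cut}
Suppose $L_0$ is positive definite and (C1) or (C2) holds. There are $\delta,\gamma>0$ with the following property. Consider a plan of length at least $N$ with leader cost $J$, and a window $W=\{t-\tau,\ldots,t+\tau\}\subseteq\langle N\rangle$ with $e=\sum_{n\in W}\ell(\zeta_n)\leq\delta$. Then for each $N\leq M\leq\infty$ there is a plan of length $M$ from the same initial state whose leader cost is at most
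\begin{equation}
(\sqrt J+\gamma\sqrt e)^2\ \text{ under (C1)},\qquad\textstyle\sum_{n<t-\tau}\ell(\zeta_n)+\gamma e\ \text{ under (C2)}.
\end{equation}
\end{proposition}

\begin{proof}
Implied constants do not depend on the plan, $t$, $N$, or $M$. On $W$ we have $\zeta_n=O(\sqrt e)$. For small $\delta$ no constraint is active there, and so $a_n^i=0$ on $W$. The left inverse expresses the multipliers at time $t$ as a fixed linear function of $(\zeta_n)_{n\in W}$. Hence $z_t=O(\sqrt e)$.

Assume (C2). Set $z_n'=z_n$ for $n\leq t$ and $z_n'=0$ for $n>t$. Keep the normal vectors $a_n^i$ before $W$, and take all later ones to be zero. Then $z'$ satisfies the dynamics and (\ref{eq:kkt}) at every time except $t$, where the residual is $H_0z_t$. Let $d_n=R_{t-n}H_0z_t$. Since $H(\lambda)\sum_kR_k\lambda^k=\I$, the vector $H_0d_n+H_1d_{n+1}$ equals $H_0z_t$ at $n=t$ and is zero otherwise. Thus $z'-d$ satisfies all the equations. It agrees with $z$ for $n\leq t-\tau$, is $O(\sqrt e)$ on $W$, and vanishes for $n\geq t+\tau$. For small $\delta$ it meets all constraints. It is therefore a plan of length $M$, and its cost obeys the stated bound.

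Assume (C1). Let $\tilde\zeta$ be the trajectory of length $M$ that follows the given plan before time $t$ and uses a fixed stabilizing linear feedback from $\xi_t$ onward. Its tail is $O(\sqrt e)$ in the $\ell^2$ norm, so it meets all constraints for small $\delta$. Let $\hat\zeta$ be the follower's best response to the leader inputs in $\tilde\zeta$. This exists, also for $M=\infty$, because $J_1$ is continuous and strongly convex on a nonempty closed convex subset of $\ell^2$. It is a plan because the leader's constraints involve only $\nu^0$.

Put $\Delta=\hat\zeta-\tilde\zeta$. Since $\mathcal N_1=\{0\}$, we have $\Delta_n=G_1^\T(y_n,\Delta\nu_n^1)$ with $y$ as above. Multiply (\ref{eq:kkt}) by $(y_n,\Delta\nu_n^1)$ and sum over $n<t$. The multiplier terms telescope, and $\Delta_n^\T a_n^1\leq0$ by feasibility of $\hat\zeta$. This gives
\begin{equation}
\textstyle\sum_{n<t}\Delta_n^\T L_1\tilde\zeta_n\geq-y_t^\T\mu_t^1\geq-O(\sqrt e)\|\Delta\|.
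\end{equation}
The remaining cross terms of $J_1(\tilde\zeta+\Delta)$ involve the tail of $\tilde\zeta$ and are $O(\sqrt e)\|\Delta\|$. Therefore
\begin{equation}
0\geq J_1(\hat\zeta)-J_1(\tilde\zeta)\geq\lambda_{\min}(L_1)\|\Delta\|^2-O(\sqrt e)\|\Delta\|,
\end{equation}
and $\|\Delta\|=O(\sqrt e)$. The triangle inequality for $\sqrt{J_0}$ completes the proof.
\end{proof}

The plan may have arbitrary active constraints before the window. This is what makes the next estimate nonlocal.

\begin{proposition}
\label{prop:hor}
Suppose $L_0$ is positive definite and (C1) or (C2) holds. For each $c>0$ there are $\epsilon_N\to0$ such that, for all large $N$ and all $N\leq K,M\leq\infty$,
\begin{equation}
\label{eq:hor}
V_K(\xi)<c\quad\Longrightarrow\quad V_M(\xi)\leq(1+\epsilon_N)V_K(\xi).
\end{equation}
The rate is $O(N^{-1/2})$ under (C1) and exponential under (C2). Moreover, $V_M(\xi)=O(\|\xi\|^2)$ on a fixed neighborhood of the origin, uniformly over all large $M\leq\infty$.
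\end{proposition}

\begin{proof}
Take any plan of length $K$ with leader cost $J<c$. Starting at time zero, mark $k=\lfloor N/(2\tau+1)\rfloor$ consecutive windows, with costs $e_0,\ldots,e_{k-1}$. Under (C1), apply Proposition~\ref{prop:cut} to a window with $e_j\leq J/k$, which is allowed once $c/k\leq\delta$. The new cost is at most $(1+\gamma/\sqrt k)^2J$.

Under (C2), enlarge $\gamma$ so that $\gamma>\max\{1,c/\delta\}$, and let $\sigma_j=J-\sum_{i<j}e_i$. If $\gamma e_j\leq\sigma_j$ for some $j$, then $e_j\leq\delta$, and window $j$ gives a plan of cost at most $J-\sigma_j+\gamma e_j\leq J$. Otherwise $\sigma_{j+1}\leq(1-1/\gamma)\sigma_j$ for all $j$, and so $e_{k-1}\leq(1-1/\gamma)^{k-1}J$. For large $N$, the last window then gives a plan of cost at most $(1+\gamma(1-1/\gamma)^{k-1})J$. In both cases (\ref{eq:hor}) follows by taking the infimum over plans.

For the last claim under (C1), repeat the construction in Proposition~\ref{prop:cut} with $t=0$ and $e=\|\xi\|^2$. It then needs no initial plan and no multipliers. Under (C2), pick a horizon $N_1$ from the second part of (C2) that is large enough for (\ref{eq:hor}) with $c=1$. The unconstrained plans of length $N_1$ form a linear space, so one can be chosen linearly in $\xi$. For small $\xi$ it meets the constraints and remains a plan. Hence $V_{N_1}(\xi)=O(\|\xi\|^2)$ near the origin, and (\ref{eq:hor}) extends this bound to all $M\geq N_1$.
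\end{proof}

\subsection{Stability and Performance}

We write $\zeta(k)=(\xi(k),\nu(k))$ for the closed loop trajectory.

\begin{theorem}
\label{thm:bimpc}
Consider BiMPC as in (\ref{eq:bimpc}). Suppose $L_0$ is positive definite and (C1) or (C2) holds. Then $V_N\to V_\infty$ pointwise in $[0,\infty]$. For each $c>0$, the set $\{V_\infty\leq c\}$ is a neighborhood of the origin, and there are $N_0$, $\beta$, $\rho<1$, and $\alpha_N\to0$ with the following property. If $N\geq N_0$ and $V_\infty(\xi(0))\leq c$, then BiMPC has a solution at every time, all stage constraints hold, and
\begin{equation}
\|\zeta(k)\|\leq\beta\rho^k\|\xi(0)\|,\qquad\textstyle\sum_{k=0}^\infty\ell(\zeta(k))\leq(1+\alpha_N)V_\infty(\xi(0)).
\end{equation}
Here $\alpha_N=O(N^{-1/2})$ under (C1), and $\alpha_N$ decays exponentially under (C2).
\end{theorem}

\begin{proof}
Using (\ref{eq:hor}) with $(K,M)=(\infty,N)$ gives $\limsup V_N\leq V_\infty$. Using it with $(K,M)=(N,\infty)$ gives $V_\infty\leq\liminf V_N$. The neighborhood claim follows from the local bound in Proposition~\ref{prop:hor}.

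Now take $\epsilon_N$ for the level $3c$, and let $N$ be large. Then $V_N(\xi(0))\leq(1+\epsilon_N)V_\infty(\xi(0))\leq2c$. On the set $\{V_N\leq2c\}$ we have $V_N(\xi)=O(\|\xi\|^2)$ uniformly in $N$: This is the local bound near the origin, and it follows from $V_N\leq2c$ elsewhere. So there is $\kappa\geq1$, independent of $N$, such that $V_N(\xi)\leq\kappa\ell(\xi,\nu)$ on this set for every $\nu$.

Consider an optimal plan from a point $\xi_0$ of this set. Its tail is a plan of length $N-1$, since a profitable deviation from the tail would be a profitable deviation from the whole plan. Thus $V_{N-1}(\xi_1)\leq V_N(\xi_0)-\ell(\zeta_0)$, and (\ref{eq:hor}) gives
\begin{equation}
\label{eq:lyap}
V_N(\xi_1)\leq(1+\epsilon_{N-1})\big(V_N(\xi_0)-\ell(\zeta_0)\big)\leq V_N(\xi_0)-(1-\kappa\epsilon_{N-1})\ell(\zeta_0).
\end{equation}
Once $\kappa\epsilon_{N-1}\leq\frac12$, the set $\{V_N\leq2c\}$ is invariant, which proves recursive feasibility and constraint satisfaction. Also $V_N(\xi_1)\leq(1-\frac1{2\kappa})V_N(\xi_0)$. Together with $\ell(\zeta(k))\leq V_N(\xi(k))$, this gives the exponential bound. Summing (\ref{eq:lyap}) gives the cost bound with $1+\alpha_N=(1+\epsilon_N)/(1-\kappa\epsilon_{N-1})$.
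\end{proof}

Under these conditions, a long enough horizon therefore handles every state from which a committed leader can achieve finite cost.

For short horizons the leader can instead impose $\xi_N=0$, as in \cite{keerthi}. Then (\ref{eq:term}) gives $\mu_N^i=0$, so the tail followed by a zero step is again a plan. The optimal cost drops by at least $\ell(\zeta_0)$ at each step, and for positive definite $L_0$ the state converges to zero from every feasible point. The same constraint does not help the top controller in (\ref{eq:ex2}), whose plan already satisfies it for $N\geq2$.

\subsection{Genericity of the Rank Condition}

We show that (C2) is generic by adding one controller at a time. The first part of the next result will be used again in Sect.~\ref{sec:memory}.

\begin{proposition}
\label{prop:gen}
(i) Let $X(\lambda),Y(\lambda)$ be real polynomial matrices that have full row rank for all $\lambda\neq0$, with kernels of dimensions $1\leq k<l$, respectively. Let $\Pi_X,\Pi_Y$ be constant real matrices with $p+q$ rows that are injective on these kernels. Then for almost every symmetric $L$, the matrix
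\begin{equation}
\label{eq:add}
\begin{bmatrix}Y(\lambda)&0\\ \Pi_X^\T L\Pi_Y&X(1/\lambda)^\T\end{bmatrix}
\end{equation}
has full row rank for all $\lambda\neq0$.

(ii) If $(A,B)$ is controllable, then for almost every choice of positive definite follower weights, (C2) holds and the unconstrained game among any set of followers has a unique equilibrium for all $N$, all $\xi_0$, and all other inputs.
\end{proposition}

\begin{proof}
(i) Let $(y_0,x)$ be a nonzero left null vector of (\ref{eq:add}). Then $x\neq0$ because $Y(\lambda)$ has full row rank. Moreover $X(1/\lambda)x=0$, and
\begin{equation}
\label{eq:bad}
(\Pi_Xx)^\T L\Pi_Yy=0\quad\text{for all }y\in\ker Y(\lambda).
\end{equation}
The pairs $(\lambda,[x])$ with $\lambda\neq0$ and $[x]$ a line in $\ker X(1/\lambda)$ form a complex variety of dimension $k$. Fix one such pair. Since $\Pi_Xx\neq0$, the map $L\mapsto L\Pi_Xx$ takes the complex symmetric matrices onto $\mathbb C^{p+q}$. So (\ref{eq:bad}) imposes $l$ independent linear conditions on $L$. The matrices that satisfy (\ref{eq:bad}) for some pair therefore form a constructible set of codimension at least $l-k\geq1$. This set lies in the zero set of a nonzero polynomial, whose real points have measure zero.

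(ii) Positive definite weights give $\mathcal N_i=\{0\}$, so $C_i$ can be fixed independently of them. Start with $[A-\lambda\I\ \ B]$, which has full row rank. Suppose the symbol $Y$ of the dynamics and followers $1,\ldots,i-1$ has full row rank for all $\lambda\neq0$. Its kernel has dimension $q-\sum_{j=1}^{i-1}q_j>q_i$. The projection $\Pi_Y$ onto $\zeta$ is injective on this kernel, because the multiplier columns have full column rank. Apply (i) with $X=X_i$ and $\Pi_X=G_i^\T$. The exceptional sets are semialgebraic, so induction and Fubini's theorem give the rank condition for almost all weights.

For a given $N$, the first-order conditions of a set of followers form a square linear system in their inputs. Its determinant is a polynomial in the weights, and is nonzero when $J_i=\sum_n\|\nu_n^i\|^2$ for all $i$. A countable union of null sets is null, which proves the remaining claims.
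\end{proof}

Structured weights can be checked directly. The two-dimensional example of \cite{mintz} has $x_+=2x+y+u$ and $y_+=2y+u+w$. Its follower chooses $w$, has the stage cost $y^2+w^2$, and neither penalizes nor constrains $x$. In the variables $(x,y,u,w,\mu)$,
\begin{equation}
H(\lambda)=\begin{bmatrix}2-\lambda&1&1&0&0\\0&2-\lambda&1&1&0\\0&1&0&0&2\lambda-1\\0&0&0&1&\lambda\end{bmatrix}.
\end{equation}
Up to sign, two maximal minors are $\lambda-2$ and $2\lambda^2-4\lambda+1$. These have no common root, so (C2) holds and Theorem~\ref{thm:bimpc} applies with the box constraints of that example.

\section{Classification of Interconnections}

We now remove all constraints. To extend the examples of Sect.~\ref{sec:ex} to open sets, we need a perturbation bound that is uniform in the horizon.

\subsection{Perturbation of Equilibria}

Eliminate the states to write $J_i=\bnu^\T Q_i\bnu+2\bnu^\T g_i\xi_0$ plus a term independent of $\bnu$. Let $E_S$ embed the input sequences of a set $S$ into $\bnu$, and put $E_i=E_{\{i\}}$. For closed $S$, define recursively
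\begin{equation}
\label{eq:rec}
\mathcal W_S=[Z_j^\T Q_j]_{j\in S},\qquad\mathcal K_S=\mathcal W_SE_S,\qquad Z_i=E_i-E_{D(i)}\mathcal K_{D(i)}^{-1}\mathcal W_{D(i)}E_i,
\end{equation}
where brackets stack block rows and $Z_i=E_i$ if $D(i)$ is empty. The matrix $Z_i$ maps a change of controller $i$'s inputs to the total change after $D(i)$ has responded.

Suppose every $\mathcal K_S$ is invertible. By convexity and induction along $\succ$, a sequence is rational for all members of a closed set $S$ exactly when $Z_j^\T(Q_j\bnu+g_j\xi_0)=0$ for $j\in S$. So the game is well posed, and its equilibrium is
\begin{equation}
\label{eq:eq}
\bnu=-\mathcal K_{\{0,\ldots,m\}}^{-1}[Z_j^\T g_j]_{j=0}^m\,\xi_0.
\end{equation}

Plans in (\ref{eq:ex1}) grow, so we use weighted norms. Fix $r\geq1$, and let $\Lambda$ multiply the time-$n$ entries of a sequence by $r^n$, with $\xi_0$ placed at time zero. Define $\|M\|_r=\|\Lambda^{-1}M\Lambda\|$ using the spectral norm, and $\|M\|_*=\max\{\|M\|_r,\|M^\T\|_r\}$. Both norms are submultiplicative.

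\begin{proposition}
\label{prop:pert}
Consider reference data with nilpotent $A=\bar A$. Suppose all $\mathcal K_S$ are invertible, and for some $r\geq1$ the norms $\|\mathcal K_{D(i)}^{-1}\|_*$ and $\|\mathcal K_S^{-1}\|_r$ are bounded over all $N$, all $i$, and all closed $S$. Then all nearby data with positive semidefinite weights are well posed at every horizon, and $F_N$ is continuous at the reference data uniformly in $N$.
\end{proposition}

\begin{proof}
Call a matrix depending on the data and $N$ \emph{regular} in a norm if it is bounded and continuous at the reference data, uniformly in $N$. Regularity is preserved by sums and products. By the Neumann series, it is preserved by inversion when the reference inverses are bounded, and the inverses then exist on a neighborhood independent of $N$. Regularity in $\|\cdot\|_*$ is also preserved by transposition.

Cauchy's formula on the circle of radius $1/(2r)$ shows that $\sum_kr^k\|A^k-\bar A^k\|\to0$ as $A\to\bar A$. The map from $(\xi_0,\bnu)$ to the states is a convolution with the powers of $A$, and a shift by $k$ steps has $\|\cdot\|_*$ norm at most $r^k$. So this map is regular in $\|\cdot\|_*$, as are $Q_i$ and $g_i$. Induction in (\ref{eq:rec}) shows that every $Z_i$ and $\mathcal K_S$ is regular in $\|\cdot\|_*$. Hence every $\mathcal K_S^{-1}$ and the matrix in (\ref{eq:eq}) are regular in $\|\cdot\|_r$. This norm bounds the time-zero block, which determines $\nu_0$ and thus $F_N$.
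\end{proof}

\subsection{Necessary and Sufficient Condition}

\begin{theorem}
\label{thm:class}
Fix dimensions $p,q_0,\ldots,q_m\geq1$ and an interconnection. Consider unconstrained competitive MPC with positive definite weights.
\begin{itemize}
\item[(a)] If the interconnection is bilevel, then for almost every choice of data the game is well posed at every horizon and $F_N$ is Schur stable for all sufficiently large $N$. With one follower, this holds whenever $(A,B)$ is stabilizable.
\item[(b)] If the interconnection is not bilevel, then there is a nonempty open set of data with $A$ Schur stable such that, for every $N\geq1$, the game is well posed and $F_N$ has spectral radius greater than $1.1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Almost every $(A,B)$ is controllable. By Proposition~\ref{prop:gen}, almost all data satisfy (C2) and give unique follower responses. With one follower, the response is always unique, and stabilizability gives (C1). In both cases the leader minimizes a strictly convex quadratic function of its inputs, so the game is well posed and its equilibrium solves (\ref{eq:bimpc}). For large $N$, Theorem~\ref{thm:bimpc} gives $F_N^k\xi\to0$ on a neighborhood of the origin. Hence $F_N$ is Schur stable.

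(b) If there is only one maximal controller, it lies above all others, and any further relation creates a chain of three. So the interconnection has two maximal controllers or a chain of three. Place (\ref{eq:ex1}) on the former or (\ref{eq:ex2}) on the latter, using first coordinates, and call these controllers active. Give every other input coordinate a zero column in $B$, and let it enter only its owner's stage cost, as a square. Give every other state coordinate zero dynamics and zero weight. Then $A=0$, and the added inputs contribute decoupled identity blocks to each $\mathcal K_S$. For all $N$ we get $F_N=\mathrm{diag}(a,0,\ldots,0)$ with $a=\frac65$ or $a=2$. We now check the hypotheses of Proposition~\ref{prop:pert}. Let $T$ be the one-step delay on sequences of length $N$, so that $\|T\|_r\leq1/r$ and $\|T^\T\|_r\leq r$.

For (\ref{eq:ex1}), take $r=\frac32$. No $D(i)$ contains an active controller, so $\mathcal K_{D(i)}=\I$ and $Z_i=E_i$. Put $U=\I-\frac35T$. If $S$ contains one active controller, the active block of $\mathcal K_S$ is $U^\T U$. If it contains both, this block is
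\begin{equation}
\begin{bmatrix}U^\T&0\\0&U^\T\end{bmatrix}\begin{bmatrix}U&-\frac35T\\-\frac35T&U\end{bmatrix}.
\end{equation}
In the coordinates $u+v$ and $u-v$, the second factor is $\mathrm{diag}(\I-\frac65T,\I)$. We have $\|\frac35T^\T\|_r\leq0.9$ and $\|\frac65T\|_r\leq0.8$, so Neumann series bound all the inverses in $\|\cdot\|_r$.

For (\ref{eq:ex2}), take $r=1$, so that both norms are the spectral norm. On the active inputs $(u,v,w)$, the responses computed in Sect.~\ref{sec:ex} give the block columns $Z_{\rm top}=(\I,0,\I)$, $Z_{\rm mid}=(0,\I,T^\T)$, and $Z_{\rm bot}=(0,0,\I)$. The active members of a closed set $S$ form a bottom segment of the chain. Their columns $Z_j$, restricted to their inputs, form a bounded square matrix $Z$. The active block of $\mathcal K_S$ multiplied by $Z$ has the bounded blocks $Z_i^\T Q_iZ_j$. These vanish for $j\succ i$ by (\ref{eq:rec}). The diagonal blocks are positive definite uniformly in $N$, because the stage costs (\ref{eq:ex2}) are positive definite. This block triangular product thus has a uniformly bounded inverse, and so does $\mathcal K_S$.

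Proposition~\ref{prop:pert} and continuity of the spectral radius give a neighborhood of the reference data on which the conclusions hold for all $N$. The data in it with positive definite weights form a nonempty open set.
\end{proof}

The words ``almost every'' cannot be removed from (a) when $m\geq2$. To see this, apply (b) to the followers alone, and add a leader whose input affects neither the plant nor their decisions.

Part (b) does not depend on cross terms in the costs if a larger state is allowed. Append to the reference system a state $\chi_{n+1}=\zeta_n$, move the weights $L_i$ onto $\chi_n$, and add $\|\chi_N\|_{L_i}^2$ to the terminal costs. The equilibria are unchanged and $A$ remains nilpotent. Proposition~\ref{prop:pert} then gives unstable examples in which each stage cost is a positive definite form in the state plus a positive definite form in the controller's own input.

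\section{Synthesis for Deeper Hierarchies}
\label{sec:memory}

The middle controller in (\ref{eq:ex2}) revises its plan because it ignores the effect that its current input had on the bottom controller's earlier decision. In recursive contracts \cite{marcet}, such effects are recorded by Lagrange multipliers that become state variables. We show that this device generically repairs any unconstrained interconnection with $0\succ i$ for all $i\neq0$.

\subsection{Competitive MPC with Memory}

To each closed $S\subseteq D(0)$ we attach a linear system $\Sigma_S$ with forward variables $f$, backward variables $b$, and static variables $s$:
\begin{equation}
\label{eq:sigma}
(f_{n+1},b_n,0)=\Phi_S(f_n,s_n,b_{n+1})\ \text{ for }n\in\langle N\rangle,\qquad b_N=\Omega_Sf_N.
\end{equation}
The system $\Sigma_\emptyset$ is the plant, with $f=\xi$, $s=\nu$, and no $b$. Given $\Sigma_{D(i)}$, introduce multipliers for its three groups of stage equations, and in its variables put
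\begin{equation}
h_n^i=\tfrac12\|\zeta_n\|_{L_i}^2+(\mu_{n+1}^i,\eta_n^i,\theta_n^i)^\T\Phi_{D(i)}(f_n,s_n,b_{n+1}).
\end{equation}
The equations of controller $i$ are
\begin{equation}
\label{eq:lag}
(\mu_n^i,0,\eta_{n+1}^i)=\nabla_{(f_n,s_n,b_{n+1})}h_n^i\ \text{ for }n\in\langle N\rangle,\qquad\mu_N^i=\Omega_{D(i)}^\T\eta_N^i+(P_i\xi_N,0),
\end{equation}
where derivatives in the inputs outside $D(i)\cup\{i\}$ are omitted. These are the Lagrange conditions of the convex problem
\begin{equation}
\label{eq:mem}
\min\ J_i+2(\eta_0^i)^\T b_0\quad\text{s.t. }\Sigma_{D(i)},
\end{equation}
with $f_0$, $\eta_0^i$, and the outside inputs given. The system $\Sigma_S$ consists of the plant and (\ref{eq:lag}) for all $i\in S$. It has the form (\ref{eq:sigma}) with $f=(\xi,\eta)$, $b=\mu$, and $s=(\nu,\theta)$, where $\eta,\mu,\theta$ stack the multipliers of the members of $S$.

The responses of Sect.~\ref{sec:form} correspond to resetting $\eta_0=0$ at every time step. In \emph{MPC with memory}, $\eta_0$ is instead the value $\eta_1$ from the previous plan, and the top controller solves
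\begin{equation}
\label{eq:top}
\min\ J_0+\textstyle\sum_{n=0}^{N-1}\|\eta_n\|^2\quad\text{s.t. }\Sigma_{D(0)}.
\end{equation}
Controllers with empty $D(i)$ have no $\eta^i$ and are unchanged. In particular, the scheme reduces to BiMPC for a bilevel interconnection.

\subsection{Stability with Memory}

\begin{theorem}
\label{thm:memory}
Suppose there are no constraints and $0\succ i$ for all $i\neq0$. For almost every choice of data with positive definite weights, MPC with memory is uniquely defined at every horizon, and its closed loop in $(\xi,\eta)$ is exponentially stable for all sufficiently large $N$.
\end{theorem}

\begin{proof}
We first show unique solvability. Given $f_0$ and the inputs outside $S$, the system $\Sigma_S$ is square: By induction, controller $i$ contributes $q_i+\dim\theta^i$ static equations per stage and as many static unknowns. The determinant is a polynomial in the data. We claim it is nonzero when $J_i=\sum_n\|\nu_n^i\|^2$ for all $i$, and we use induction on $|S|$. Take a solution with $f_0=0$ and zero outside inputs, and let $i\in S$. Since $\Sigma_{D(i)}$ is nonsingular, $\nu^i$ is free in (\ref{eq:mem}) and the constraints there are linearly independent. So $\nu^i=0$, the gradient of the objective vanishes, and the multipliers of $i$ vanish. The whole solution is then zero, which proves the claim. For almost all data, every $\Sigma_S$ is therefore nonsingular for every $N$. Problems (\ref{eq:mem}) and (\ref{eq:top}) then have unique solutions by strict convexity in the controller's own inputs.

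Next we establish the rank conditions. For closed $S\subseteq D(0)$ and $k\notin S$, let $H_{S,k}(\lambda)$ be the symbol of the stage equations of $\Sigma_S$ in $z_n=(f_n,s_n,b_n)$, with the columns of inputs outside $S\cup\{k\}$ deleted. We claim that for almost all data and all $\lambda\neq0$, it has full row rank and its multiplier columns have full column rank. For $S=\emptyset$ this holds when every $(A,B_k)$ is controllable.

For the inductive step, let $i$ be maximal in $S$. Put $X(\lambda)=H_{D(i),i}(\lambda)$. Let $Y(\lambda)$ be the symbol of $\Sigma_{S\setminus\{i\}}$ with the inputs of $S\cup\{k\}$ retained. Neither depends on $L_i$. By induction both have full row rank, their kernels have dimensions $q_i$ and $q_i+q_k$, and the maps $\Pi_X,\Pi_Y$ that read off $\zeta$ are injective on these kernels. Write $X(\lambda)=X'+\lambda X''$ and $\psi_n=(\mu_{n+1}^i,\eta_n^i,\theta_n^i)$. Up to a time shift of some rows, the stage equations (\ref{eq:lag}) are
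\begin{equation}
\Pi_X^\T L_i\zeta_n+(X')^\T\psi_n+(X'')^\T\psi_{n-1}=0.
\end{equation}
So $H_{S,k}$ equals (\ref{eq:add}) with $L=L_i$, after reordering and multiplying some rows and columns by powers of $\lambda$. Proposition~\ref{prop:gen}(i) and Fubini's theorem give full row rank for almost all data. The multiplier columns are block diagonal, with blocks given by the multiplier columns of $Y$ and by $X(1/\lambda)^\T$. They have full column rank, and the claim follows.

Finally, regard the solutions of $\Sigma_{D(0)}$ as plans, $f$ as the state, and $\ell(\zeta)+\|\eta\|^2$ as the stage cost. This cost dominates a positive multiple of $\|f\|^2+\|\zeta\|^2$. The tail of a plan is a plan from $f_1$, because (\ref{eq:sigma}) is time invariant. The symbol $H_{D(0),0}$ has the two inverses used in the (C2) case of Proposition~\ref{prop:cut}. That construction leaves $f_0$ unchanged, and the resulting trajectory satisfies $b_M=\Omega_{D(0)}f_M$ because both sides vanish. Unique solvability supplies a plan from every $f_0$. These are all the properties used to prove Propositions~\ref{prop:cut} and~\ref{prop:hor} for finite lengths and to derive (\ref{eq:lyap}). Hence, for large $N$, the state $f$ decays exponentially from a neighborhood of the origin. The closed loop is linear, so it is exponentially stable.
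\end{proof}

Some assumption on the top of the order is needed. Coequal controllers have no multipliers $\eta$ to remember, so Theorem~\ref{thm:class}(b) applies to them unchanged.

\section{Conclusion}

For unconstrained linear dynamics, positive definite quadratic costs, and open-loop equilibria, we showed that bilevel interconnections are the only ones that long horizons generically stabilize. Under (C1) or (C2), constrained BiMPC with a positive definite leader cost needs no Lyapunov constraint once its horizon is long, and its cost is asymptotically at most that of a committed leader. Deeper unconstrained hierarchies with a single top controller generically recover stability when they remember their multipliers. The required horizon depends on the data, and we have not given an explicit bound for it.

\end{document}
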